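\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\CR}{\mathsf{cr}}

\begin{document}

\title[One polynomial neuron matches color refinement]{One polynomial neuron with rational weights matches color refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khalife and Basu proved that, for every Graph Neural Network (GNN) with piecewise polynomial activation and every bound on the number of iterations, there are two trees of depth two whose roots are separated by color refinement but not by the GNN. We show that the bound on the iterations cannot be removed, even for a single neuron with rational weights. The recurrence
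\[
\xi^{t+1}(v)=\Big(\tfrac13\,\xi^t(v)+11\sum_{u\in N(v)}\xi^t(u)+6\Big)^2,\qquad \xi^0(v)=1,
\]
separates, on every graph and at every sufficiently late iteration, exactly the vertices that color refinement separates. More generally, a piecewise polynomial activation admits such a neuron if and only if it is superlinear, and rational weights then suffice. Earlier constructions valid for all graph sizes needed a non-polynomial analytic activation together with generic real weights or Schanuel's conjecture, or else a network that emulates a Turing machine and has access to the size of the graph. The choice of weights matters: if the self weight is an integer multiple of the neighbor weight, one pair of graphs defeats the neuron at all iterations. Our main proof studies the Zariski closure of the trajectory of the GNN at two primes.
\end{abstract}

\maketitle

\section{Introduction}

A Graph Neural Network (GNN) repeatedly updates the state of each vertex from its own state and the sum of the states of its neighbors. It cannot separate two vertices that the color refinement algorithm identifies, and this limit is attained by networks whose size grows with the input graph \cite{morris,xu}. Grohe \cite{grohe} asked whether a single network can attain it on graphs of all sizes.

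Following lower bounds for ReLU networks \cite{aamand}, Khalife and Basu \cite{kb} showed that the answer depends on the activation function. A fixed GNN with piecewise polynomial activation, run for a prescribed number $I$ of iterations, confuses the roots of two non-isomorphic trees of depth two. On the other hand, one neuron with an activation such as the sigmoid separates all these roots, by the Lindemann--Weierstrass theorem. The trees in the first result depend on $I$. It is therefore natural to ask whether that result reflects a lack of power or only a lack of time, particularly for the one-neuron networks of the second result. \emph{Can a single piecewise polynomial neuron reach the power of color refinement if we keep iterating it?}

Three kinds of constructions are known to work for all graph sizes. Amir et al.\ \cite{amir} and Bravo, Kozachinskiy and Rojas \cite{bravo} use one-dimensional embeddings, an analytic activation that is not a polynomial, and generic real weights. Kojelis and Lutz \cite{kl} obtain rational weights for the sigmoid and related activations, assuming Schanuel's conjecture. These networks spend one iteration per round of color refinement, because their sums encode multisets injectively at every step. By \cite{kb}, no piecewise polynomial network can work in this way. Finally, Rosenbluth and Grohe \cite{rg} show that recurrent ReLU GNNs with rational weights compute every computable invariant of color refinement, with polynomial overhead. Their networks have multidimensional states, emulate a Turing machine, and obtain the order of the graph from the input or from a global aggregation.

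We answer the question for every piecewise polynomial activation. If the activation has degree at least two on one of its two unbounded pieces, then one neuron with rational weights matches color refinement on all graphs (Theorem \ref{thm:main}). The neuron is the same at every iteration and receives no information about the size of the graph, and the result is unconditional. We prove more than separation: any nontrivial polynomial relation among the embeddings of distinguishable vertices holds at only finitely many iterations. If instead both unbounded pieces are affine, then every neuron is defeated at all iterations by one pair of graphs (Theorem \ref{thm:collision}). The same is true, for every piecewise polynomial $\sigma$, of the perceptron $\sigma(x+y)$ used in \cite{kb}.

Section \ref{sec:statement} contains the definitions and the statements, and Section \ref{sec:overview} explains the arguments and their sources. The negative result is proved in Section \ref{sec:collision} and the main result in Section \ref{sec:main}.

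\section{Formal statement of results}\label{sec:statement}

Graphs are finite, simple and undirected, and each vertex $v$ has a color $\mathsf{col}(v)\in\{1,2,\dots\}$. A graph is \emph{unicolored} if all colors are $1$. We write $N(v)$ for the set of neighbors of $v$ and $\one$ for the all-ones vector. A function of one variable acts on vectors coordinatewise, and $f^t$ is the $t$-th iterate of a map $f$. The homogeneous part of highest degree of a nonzero polynomial $Q$ is denoted $Q^{\mathrm{top}}$.

\begin{definition}[Piecewise polynomial, superlinear]
A function $\sigma:\R\to\R$ is piecewise polynomial if $\R$ is a finite union of intervals on each of which $\sigma$ is a polynomial. Its \emph{tails} are the polynomials that agree with it near $+\infty$ and near $-\infty$. It is \emph{superlinear} if some tail has degree at least two.
\end{definition}

\begin{definition}[Color refinement]
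Set $\CR^0(v)=\mathsf{col}(v)$ and
\[
\CR^{t+1}(v)=\big(\CR^t(v),\{\{\CR^t(u):u\in N(v)\}\}\big),
\]
where double braces denote a multiset. Two vertices $v,v'$, possibly of different graphs, are \emph{distinguishable} if $\CR^t(v)\ne\CR^t(v')$ for some $t$.
\end{definition}

\begin{definition}[Scalar GNN, one-neuron GNN]
A scalar GNN consists of a function $\comb:\R^2\to\R$ and an initial value for each color, the value for color $1$ being $1$. The embedding $\xi^0(v)$ is the initial value for $\mathsf{col}(v)$, and
\[
\xi^{t+1}(v)=\comb\Big(\xi^t(v),\sum_{u\in N(v)}\xi^t(u)\Big).
\]
It is a \emph{one-neuron GNN} with activation $\sigma$ and weights $w_0,\dots,w_3$ if
\[
\comb(x,y)=w_3\,\sigma(w_1x+w_2y+w_0).
\]
It \emph{matches color refinement} if any two distinguishable vertices $v,v'$ satisfy $\xi^t(v)\neq\xi^t(v')$ for all but finitely many $t$.
\end{definition}

On unicolored graphs this is the recurrent model of \cite{kb}. The following two limitations are known.

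\begin{theorem}[\cite{morris,xu}]\label{thm:upper}
For every GNN, $\CR^t(v)=\CR^t(v')$ implies $\xi^t(v)=\xi^t(v')$.
\end{theorem}

\begin{theorem}[\cite{kb}]\label{thm:kb}
Let $\comb$ be a feedforward network with piecewise polynomial activation, and let $I\in\mathbb N$. There are two unicolored trees of depth two whose roots $s,s'$ satisfy $\CR^2(s)\ne\CR^2(s')$ and $\xi^t(s)=\xi^t(s')$ for all $t\le I$.
\end{theorem}

Our first result gives cases in which one pair of graphs works for all $I$.

\begin{theorem}\label{thm:collision}
Let $\comb(x,y)=\psi(ax+by)$, where $a,b\in\R$ and $\psi$ is piecewise polynomial. Suppose that
\begin{itemize}
\item[(i)] $\psi$ is not superlinear, or
\item[(ii)] $a$ is an integer multiple of $b$.
\end{itemize}
Then there are vertices $s,s'$ of two unicolored graphs such that $\CR^2(s)\neq\CR^2(s')$ and $\xi^t(s)=\xi^t(s')$ for every $t\ge0$.
\end{theorem}

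Our main result shows that no such strengthening of Theorem \ref{thm:kb} holds in general, even for one neuron and even if arbitrary graphs are allowed in place of trees.

\begin{theorem}\label{thm:main}
Let $\sigma:\R\to\R$ agree on some half-line with a real polynomial of degree at least two. There is a one-neuron GNN with activation $\sigma$, rational weights and integer initial values that has the following property. For every graph, all pairwise distinguishable vertices $v_1,\dots,v_m$ of it, and every nonzero $Q\in\R[X_1,\dots,X_m]$,
\[
Q\big(\xi^t(v_1),\dots,\xi^t(v_m)\big)\ne0\qquad\text{for all but finitely many }t.
\]
For $\sigma(x)=x^2$ and for $\sigma(x)=\max(0,x)^2$, one can take
\[
\comb(x,y)=\sigma(x/3+11y+6),\qquad \xi^0(v)=1+33(\mathsf{col}(v)-1).
\]
\end{theorem}

\begin{corollary}
For a piecewise polynomial $\sigma$, the following are equivalent:
\begin{itemize}
\item[(a)] some one-neuron GNN with activation $\sigma$ matches color refinement;
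\item[(b)] some such GNN with rational weights matches color refinement;
\item[(c)] $\sigma$ is superlinear.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:collision}(i) with $\psi(x)=w_3\sigma(x+w_0)$ shows that (a) implies (c). Theorem \ref{thm:main}, applied to a disjoint union of two graphs with $Q=X_1-X_2$, shows that (c) implies (b). Clearly (b) implies (a).
\end{proof}

\begin{remark}
The same neuron separates graphs. Suppose that for some $d$ the multisets of values of $\CR^d$ on $G$ and $G'$ differ. By Theorem \ref{thm:upper}, the difference $\sum_{v\in V(G)}\xi^t(v)-\sum_{v\in V(G')}\xi^t(v)$ is a fixed nonzero linear form in the embeddings of pairwise distinguishable vertices. So it is nonzero for all large $t$.
\end{remark}

\begin{remark}
Like the results of \cite{kb}, Theorem \ref{thm:main} concerns exact arithmetic. The time after which two vertices stay separated must depend on the graphs, by Theorem \ref{thm:kb}. Our proof gives no explicit bound on it.
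\end{remark}

\section{Overview of the proofs}\label{sec:overview}

For Theorem \ref{thm:collision} we build two dense graphs with vertices of types $0,\dots,k+1$, on which the embedding is at all times a polynomial of degree at most $k$ in the type. The neighbor counts of the two graphs differ by a finite difference operator of order $k+1$, which annihilates these polynomials.

For Theorem \ref{thm:main}, the inputs of the activation at the $n$ vertices form an orbit $z_0,z_1,\dots$ of a polynomial map $F$ of $n$-space. We must show that the only polynomial relations holding infinitely often are those forced by color refinement. The weights are chosen by congruences modulo two primes $p$ and $q$, both of which divide the coefficient of the adjacency matrix in $F$.

The prime $q$ makes the orbit a $q$-adic analytic function of time along arithmetic progressions. This lets us replace it by an orbit $Z_0,Z_1,\dots$ in a field that has an endomorphism $\phi$ advancing time by a fixed number of steps (Lemma \ref{lem:generic}). This step is the Skolem--Mahler--Lech method, in the form developed by Bell, Ghioca and Tucker \cite{bgt} and Poonen \cite{poonen}.

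We then find a $\phi$-invariant valuation of this field lying over $p$ (Lemma \ref{lem:valuation}). In its residue field the edges disappear, and every vertex evolves under the same polynomial $f$ in one variable. We arrange that $f$ has a periodic critical point and that $z_0$ reduces to the point at infinity of the diagonal. These two properties force distinct residues to be algebraically independent (Lemma \ref{lem:hypersurface}). This is a special case, in characteristic $p$, of the kind of classification that Medvedev and Scanlon \cite{ms} obtained in characteristic zero, and we prove it directly. Reduction modulo $p$ has been used to study invariant subvarieties before, for instance for lifts of Frobenius \cite{ms,xie}.

The remaining difficulty is that two vertices might have the same residue without being synchronized. The leading $p$-adic term of their difference would then be a $\phi$-periodic solution of the linearized dynamics. We show that no nonzero solution exists, whatever the neighbors contribute (Lemma \ref{lem:rigid}). So vertices with the same residue are exactly synchronized, and we deduce that color refinement does not distinguish them (Lemma \ref{lem:lift}).

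\section{Collisions that persist at every iteration}\label{sec:collision}

\begin{proof}[Proof of Theorem \ref{thm:collision}]
If $b=0$, all vertices have the same embedding, so assume $b\ne0$. In case (i) put $k=1$ and $\rho=0$. In case (ii) let $k\geq1$ bound the degrees of the tails of $\psi$, and put $\rho=a/b\in\Z$.

Choose $R>0$ such that $\psi$ equals its tails on $[R,\infty)$ and $(-\infty,-R]$, and such that each nonconstant tail has absolute value at least $1$ on its half-line. Choose $\varepsilon\in(0,1]$ no larger than the absolute value of any nonzero number among $\psi(0)$ and the constant tails. Call a vector $x=(x_0,\dots,x_{k+1})$ \emph{admissible} if both of the following hold:
\begin{itemize}
\item $x_i$ is a polynomial of degree at most $k$ in $i$;
\item $x=0$, or all $x_i\geq\varepsilon$, or all $x_i\le-\varepsilon$.
\end{itemize}

Let $\omega_i=(-1)^i\binom{k+1}{i}$. The vector $\omega$ is orthogonal to every admissible vector. For a large integer $D$, define symmetric matrices indexed by $\{0,\dots,k+1\}$ by
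\[
B_{ij}=D+i+j-\rho\,\delta_{ij},\qquad B'=B+\omega\omega^{\mathsf T}.
\]
We take $D$ so large that all entries are positive and $|b|\,(D-|a/b|)\,\varepsilon\ge R$.

Fix an even integer larger than all these entries, and take that many vertices of each type $i$. Put a $B_{ii}$-regular graph on type $i$, and a $B_{ij}$-regular bipartite graph between types $i\ne j$. This defines $G$, and we define $G'$ in the same way from $B'$. Let $s\in V(G)$ and $s'\in V(G')$ have type $0$. Since $B\one=B'\one$, the degree of a vertex is the same strictly increasing function of its type in both graphs. Since $B'_{00}=B_{00}+1$, the vertices $s$ and $s'$ have different numbers of neighbors of the smallest degree. Thus $\CR^2(s)\ne\CR^2(s')$.

We show by induction that, at every iteration, the embeddings of both graphs are given type by type by one admissible vector $x$. Initially $x=\one$. If the claim holds at some iteration, then $Bx=B'x$, so the next embeddings of both graphs are given by $\psi(y)$, where
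\[
y_i=b\sum_j(D+i+j)\,x_j+(a-b\rho)\,x_i .
\]
The last term is affine in $i$ in case (i) and is zero in case (ii). Hence $y_i$ is affine in $i$. If $x=0$, then $\psi(y)=\psi(0)\one$ is admissible. Otherwise the $y_i$ all have the same sign, and $|y_i|\ge|b|(D-|a/b|)\varepsilon\geq R$. The same tail of $\psi$ then applies to every $y_i$, so $\psi(y)$ is again admissible.
\end{proof}

\section{Activations that are superlinear}\label{sec:main}

We now prove Theorem \ref{thm:main}. Besides standard commutative algebra, we use the two results below. Here $\Z_q\langle T\rangle$ is the ring of power series over the $q$-adic integers whose coefficients tend to $0$, and similarly for several variables.

\begin{theorem}[Cassels \cite{cassels}]\label{thm:cassels}
Let $K$ be a finitely generated extension of $\Q$ and let $S\subset K\setminus\{0\}$ be finite. For infinitely many primes $p$, there is an embedding $K\to\Q_p$ that sends every element of $S$ to a unit of $\Z_p$.
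\end{theorem}

\begin{theorem}[Poonen \cite{poonen}]\label{thm:poonen}
Let $q$ be an odd prime, let $W=(W_1,\dots,W_n)$, and let $\Phi\in\Z_q[W]^n$ satisfy $\Phi\equiv W\pmod q$ coefficientwise. There is $\Theta\in\Z_q\langle W,T\rangle^n$ with $\Theta(W,j)=\Phi^j(W)$ for all integers $j\ge0$.
\end{theorem}

Replacing $\sigma(x)$ by $\pm\sigma(\pm x)$ only changes the signs of the weights. So we may assume that, on some half-line $[R,\infty)$, the function $\sigma$ is positive and equal to a polynomial $P$ of degree $k\ge2$. Let $K\subset\R$ be the field generated by the coefficients of $P$.

\begin{lemma}\label{lem:weights}
There are distinct odd primes $p>k$ and $q$, embeddings of $K$ into $\Q_p$ and $\Q_q$ under which $P$ has integral coefficients, and positive integers $a$ and $c\ge R$, such that the following hold.
\begin{itemize}
\item[(i)] The reduction $\bar P\in\F_p[X]$ has degree $k$, and $p\nmid a$. For $f=a\bar P+c$, there are distinct $\beta,\gamma\in\F_p$ with
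\[
f'(\gamma)=0,\qquad f(\gamma)=\beta,\qquad f(\beta)=\gamma,\qquad \bar P(\beta)\ne k\bar P(\gamma).
\]
\item[(ii)] The number $\zeta=ap^{-k}+c$ satisfies $aP(\zeta)+c\equiv\zeta$ and $aP'(\zeta)\not\equiv0$ modulo $q$.
\end{itemize}
For $P=X^2$ and $R=1$, one can take $p=3$, $q=11$, $a=1$, $c=2$.
\end{lemma}

\begin{proof}
Choose $\gamma_0\in\mathbb C$ with $P'(\gamma_0)=0$, and $\beta_0\in\Q$ with $P(\beta_0)\notin\{P(\gamma_0),kP(\gamma_0)\}$. Apply Theorem \ref{thm:cassels} to $K(\gamma_0)$ and to the nonzero numbers among the coefficients of $P$ and
\[
\beta_0,\quad\gamma_0,\quad P(\beta_0)-P(\gamma_0),\quad P(\beta_0)-kP(\gamma_0).
\]
Take $p>k$ so large that $p^{-k}$ is not a critical value of $P$, and let $\beta,\gamma$ be the residues of $\beta_0,\gamma_0$. Then $\bar P(\beta)\neq\bar P(\gamma)$. So the equations $a\bar P(\gamma)+c=\beta$ and $a\bar P(\beta)+c=\gamma$ determine $a$ and $c$ modulo $p$, with $a\not\equiv0$. These residues give (i).

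Next choose $\zeta_0\in\mathbb C$ with $P(\zeta_0)=p^{-k}$, so that $P'(\zeta_0)\ne0$. Apply Theorem \ref{thm:cassels} to $K(\zeta_0)$ and to the nonzero numbers among $\zeta_0$, $P'(\zeta_0)$ and the coefficients of $P$, and take $q>p$. The conditions $a\equiv1$ and $c\equiv\zeta_0-p^{-k}$ modulo $q$ give (ii). The Chinese remainder theorem now provides $a$ and $c$.

In the example, $f=X^2+2$ exchanges $\gamma=0$ and $\beta=2$ in $\F_3$, and $\bar P(\beta)=1\neq0=k\bar P(\gamma)$. Modulo $11$ we have $\zeta=19/9\equiv7$, $7^2+2\equiv7$ and $2\cdot7\not\equiv0$.
\end{proof}

Fix these data and put $b=pq$. The GNN of Theorem \ref{thm:main} is
\begin{equation}\label{eq:neuron}
\comb(x,y)=p^k\,\sigma\big(p^{-k}(ax+by)+c\big),\qquad \xi^0(v)=1+b(\mathsf{col}(v)-1).
\end{equation}
In the example this is $9\,\sigma((x+33y)/9+2)=\sigma(x/3+11y+6)$, as stated.

The next three lemmas concern only the polynomial $f$. In them, $\Omega$ is an algebraic closure of $\F_p$, $r$ is any positive even integer, $g=f^r$, and $d=k^r$ is the degree of $g$. Note that $p\nmid d$. The coordinatewise action of $g$ on $\Omega^m$ is a finite map, so it sends irreducible hypersurfaces onto irreducible hypersurfaces.

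\begin{lemma}\label{lem:cocycle}
\begin{itemize}
\item[(i)] There is $\theta\in\F_p$ with $g(\theta)=\theta$ and $g'(\theta)=0$ whose backward orbit $\{\alpha\in\Omega: g^j(\alpha)=\theta\text{ for some }j\}$ is infinite.
\item[(ii)] If a nonzero $\Delta\in\Omega(X_1,\dots,X_m)$ and integers $\kappa_1,\dots,\kappa_m$ satisfy
\[
\Delta(g(X))=\Delta(X)\prod_i g'(X_i)^{\kappa_i},
\]
then all $\kappa_i$ are zero.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e(\alpha)$ be the multiplicity of $\alpha$ as a root of $g-g(\alpha)$. It is a product of positive integers at most $k$, hence prime to $p$. So $g'$ vanishes at $\alpha$ to order exactly $e(\alpha)-1$.

(i) Both $\beta$ and $\gamma$ are fixed critical points of $g$. Every finite $S\subset\Omega$ with $|S|\ge2$ satisfies $|g^{-1}(S)|\ge d|S|-(d-1)>|S|$. The union of the backward orbits of $\beta$ and $\gamma$ contains its own preimage, so it is infinite. One of the two points can therefore serve as $\theta$.

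(ii) Fix $i$, and let $o(\alpha)$ be the order of $\Delta$ along the hyperplane $X_i=\alpha$. Comparing orders gives $e(\alpha)\,o(g(\alpha))=o(\alpha)+\kappa_i(e(\alpha)-1)$, that is,
\[
o(\alpha)-\kappa_i=e(\alpha)\big(o(g(\alpha))-\kappa_i\big).
\]
Since $e(\theta)\ge2$, we get $o(\theta)=\kappa_i$. Then $o(\alpha)=\kappa_i$ on the whole backward orbit of $\theta$. As $o(\alpha)=0$ for all but finitely many $\alpha$, we conclude that $\kappa_i=0$.
\end{proof}

\begin{lemma}\label{lem:hypersurface}
Let $Q$ be an irreducible polynomial over $\Omega$ in any number of variables. If $Q(X)$ divides $Q(g(X))$ and $Q^{\mathrm{top}}(\one)=0$, then $Q$ is a scalar multiple of the difference of two variables.
\end{lemma}

\begin{proof}
Let $X_0,\dots,X_m$ be the variables that occur in $Q$. The condition on $Q^{\mathrm{top}}$ gives $m\ge1$. Let $E=\Omega(x_0,\dots,x_m)$ be the function field of the hypersurface $Q=0$. It is a finite extension of the rational function field $E_0=\Omega(x_1,\dots,x_m)$. Since $g$ maps the hypersurface onto itself, there is an $\Omega$-endomorphism $\tau$ of $E$ with $\tau(x_i)=g(x_i)$.

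\medskip
\emph{Step 1: $m=1$.} Suppose $m\ge2$. For $\alpha\in\Omega$ put $Q_\alpha=Q(\alpha,X_1,\dots,X_m)$. This polynomial is never zero, and it is nonconstant for all but finitely many $\alpha$. Take $\alpha$ in the backward orbit of $\theta$ with $Q_\alpha$ nonconstant, and let $D\subset\Omega^m$ be an irreducible component of $\{Q_\alpha=0\}$. For all large $j$, the hypersurface $g^j(D)$ is one of the finitely many components of $\{Q_\theta=0\}$. So some $D'=g^j(D)$ satisfies $g^s(D')=D'$ for some $s\geq1$.

We claim that $D'$ is a hyperplane on which some coordinate is constant. If not, the Jacobian $\prod_{i\geq1}(g^s)'(X_i)$ does not vanish identically on $D'$. Then $g^s$ is unramified along $D'$, and the valuation $\mathrm{ord}_{D'}$ of $E_0$ satisfies $\mathrm{ord}_{D'}\circ\tau^s=\mathrm{ord}_{D'}$. Expand $Q$ in powers of $X_0-\theta$. The constant coefficient vanishes on $D'$, and by irreducibility some other coefficient does not. By the Newton polygon, some extension $\omega$ of $\mathrm{ord}_{D'}$ to $E$ has $\omega(x_0-\theta)>0$. There are finitely many extensions and $x_0\neq\theta$, so we may choose $\omega$ to maximize this finite value. But $\omega\circ\tau^s$ is also an extension, and
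\[
\omega\big(\tau^s(x_0-\theta)\big)=\omega\big(g^s(x_0)-\theta\big)\ge2\,\omega(x_0-\theta),
\]
because $(X-\theta)^2$ divides $g^s(X)-\theta$. This contradiction proves the claim.

Since $D$ is a component of the preimage of $D'$ under $g^j$, it too is a hyperplane $X_i=\alpha'$. Now let $\alpha$ vary. For some fixed $i\ge1$, the polynomial $Q$ vanishes on $\{X_0=\alpha,\ X_i=\alpha'\}$ for infinitely many pairs $(\alpha,\alpha')$. View $Q$ as a polynomial in the other variables with coefficients in $\Omega[X_0,X_i]$. These coefficients have infinitely many common zeros in the plane, hence a nonconstant common factor. By irreducibility $Q\in\Omega[X_0,X_i]$, contrary to $m\ge2$.

\medskip
\emph{Step 2: the curve is the diagonal.} The projective closure of the curve $Q=0$ contains $[1:1:0]$. So $E$ has a valuation $\omega$, trivial on $\Omega$, with $\omega(x_1)=-1$ and $\omega(y)>0$, where $y=x_0/x_1-1$. Suppose $y\ne0$. There are finitely many such valuations, and we choose one that minimizes $\omega(y)$. We have
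\[
\frac{\tau(y)}{y}=\frac{x_1}{g(x_1)}\cdot\frac{g(x_0)-g(x_1)}{x_0-x_1},
\]
and the right-hand side has residue $d\neq0$ at $\omega$. Therefore $\omega'=\frac1d\,\omega\circ\tau$ satisfies $\omega'(x_1)=-1$ and $\omega'(y)=\omega(y)/d$, which contradicts minimality. Hence $x_0=x_1$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $x=(x_1,\dots,x_m)$ be algebraically independent over $\F_p$, let $E$ be an algebraic closure of $E_0=\F_p(x)$, and let $\phi$ be an automorphism of $E$ with $\phi(x)=g(x)$. Suppose that $\lambda_1,\dots,\lambda_m\in\F_p$ and $h_0,h_1,\ldots\in E$ satisfy, for all $t\geq0$,
\begin{equation}\label{eq:linear}
h_{t+1}=f'\big(f^t(x_1)\big)\,h_t+\sum_{i=1}^m\lambda_i\,\bar P\big(f^t(x_i)\big),\qquad h_{t+r}=\phi(h_t).
\end{equation}
Then $h_t=0$ for all $t$.
\end{lemma}

\begin{proof}
Put $h=h_0$. Applying the recurrence $r$ times gives
\begin{equation}\label{eq:period}
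\phi(h)=g'(x_1)\,h+S(x),
\end{equation}
where $S$ is a polynomial over $\F_p$. Its degree is at most $d$: if the inhomogeneous term has degree at most $k^t$ after $t$ steps, it has degree at most $(k-1)k^t+k^t=k^{t+1}$ after the next one.

\medskip
\emph{Step 1: $h\in E_0$.} Let $y_1,\dots,y_s$ be the distinct conjugates of $h$ over $E_0$. By \eqref{eq:period}, the conjugates of $\phi(h)$ over $E_0$ are the $s$ distinct elements $g'(x_1)y_i+S(x)$. They are among the conjugates of $\phi(h)$ over the subfield $\phi(E_0)$, which are the $\phi(y_i)$. The two sets therefore coincide, and $\Delta=\prod_{i\ne j}(y_i-y_j)$ satisfies
\[
\phi(\Delta)=g'(x_1)^{s(s-1)}\Delta .
\]
The element $\Delta$ is fixed by every automorphism of $E$ over $E_0$, so $\Delta^{p^l}\in E_0$ for some $l$. Lemma \ref{lem:cocycle}(ii), applied to $\Delta^{p^l}$, gives $s=1$.

Thus $h^{p^j}=H(x)$ for some $j\ge0$ and some $H\in\F_p(X_1,\dots,X_m)$. Take $j$ minimal and suppose $j\ge1$. Then $H$ is not a $p$-th power, so some partial derivative $\partial_iH$ is nonzero. By \eqref{eq:period}, $H(g(X))=g'(X_1)^{p^j}H+S^{p^j}$. Differentiating gives
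\[
(\partial_iH)(g(X))\;g'(X_i)=g'(X_1)^{p^j}\,\partial_iH .
\]
This contradicts Lemma \ref{lem:cocycle}(ii), whether or not $i=1$. Hence $h=H(x)$.

\medskip
\emph{Step 2: $H$ is affine.} Write $H=U/W$ with coprime polynomials $U,W$. Then $U(g(X))$ and $W(g(X))$ are coprime, since $g$ would map a hypersurface of their common zeros to a hypersurface of common zeros of $U$ and $W$. So \eqref{eq:period} shows that $W(g(X))$ divides $W$. Its degree is $d\deg W$, hence $W$ is constant. If $H\ne0$, comparing degrees in \eqref{eq:period} gives $d\deg H\le\max(d-1+\deg H,\,d)$, so $\deg H\le1$.

\medskip
\emph{Step 3: all $h_t$ vanish.} The hypotheses remain true if we replace $x$ by $f^t(x)$ and shift the sequence by $t$. Hence $h_t=H_t(f^t(x))$ for affine polynomials $H_t$ over $\F_p$. They satisfy $H_{t+r}=H_t$ and
\[
H_{t+1}(f(X))=f'(X_1)H_t(X)+\sum_i\lambda_i\bar P(X_i).
\]
For $i\ne1$, the monomial $X_1^{k-1}X_i$ can occur only in $f'(X_1)H_t(X)$. So every $H_t$ depends only on $X_1$, and then $\lambda_i=0$ for $i\ne1$. We are left with an identity in one variable:
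\begin{equation}\label{eq:one}
H_{t+1}(a\bar P+c)=f'H_t+\lambda_1\bar P .
\end{equation}
It shows that $f'H_t$ is an affine function of $\bar P$. Since $f'(\gamma)=0$, it is a scalar multiple of $\bar P-\bar P(\gamma)$. The latter vanishes at $\gamma$ to higher order than $f'$ does, because $p>k$. Hence $H_t=\alpha_t(X-\gamma)$ for some $\alpha_t\in\F_p$.

Evaluating \eqref{eq:one} at $\gamma$ gives $\alpha_{t+1}(\beta-\gamma)=\lambda_1\bar P(\gamma)$. Together with periodicity, this shows that all $\alpha_t$ have a common value $\alpha$. The coefficients of $X^k$ in \eqref{eq:one} give $\lambda_1=(1-k)a\alpha$. Substituting this and $\beta-\gamma=a(\bar P(\gamma)-\bar P(\beta))$, we obtain
\[
a\,\alpha\,\big(k\bar P(\gamma)-\bar P(\beta)\big)=0 .
\]
By Lemma \ref{lem:weights}(i), $\alpha=0$.
\end{proof}

We return to the GNN \eqref{eq:neuron}. Fix a graph with vertex set $V$, order $n$ and adjacency matrix $A$, and put
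\[
M=a\,\mathrm{Id}+bA,\qquad z_t=p^{-k}M\xi^t+c\one .
\]
By induction, all entries of $\xi^t$ are positive and all entries of $z_t$ exceed $c\ge R$. Hence
\begin{equation}\label{eq:F}
\xi^{t+1}=p^kP(z_t),\qquad z_{t+1}=F(z_t),\qquad\text{where } F(z)=M\,P(z)+c\one .
\end{equation}
In particular, all these vectors have entries in $K$.

\begin{lemma}\label{lem:generic}
There are a field $L=K(Z_0(v):v\in V)$, a $K$-endomorphism $\phi$ of $L$ and an integer $r\ge1$ such that the vectors $Z_t=F^t(Z_0)$ satisfy $\phi(Z_t)=Z_{t+r}$, and such that for every $Q\in K[X_v:v\in V]$:
\begin{itemize}
\item[(i)] if $Q(Z_0)=0$, then $Q(z_0)=0$;
\item[(ii)] if $Q(Z_t)\ne0$ for all $t$, then $Q(z_t)\ne0$ for all but finitely many $t$.
\end{itemize}
\end{lemma}

\begin{proof}
View $K$ inside $\Q_q$. Modulo $q$ we have $M\equiv a\,\mathrm{Id}$ and $z_0\equiv\zeta\one$. By Lemma \ref{lem:weights}(ii), the map $\Phi(W)=(F(z_0+qW)-z_0)/q$ has coefficients in $\Z_q$, and its reduction is an affine map with invertible linear part $aP'(\zeta)\,\mathrm{Id}$. Let $r$ be the order of this affine map. Theorem \ref{thm:poonen}, applied to $\Phi^r$, gives a vector $Z_0=z_0+q\,\Theta(0,T)$ of power series with $Z_0|_{T=j}=z_{rj}$ for all $j\geq 0$.

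The ring $\Z_q\langle T\rangle[1/q]$ is a domain, and by Strassman's theorem each of its nonzero elements has finitely many zeros in $\Z_q$. Its automorphism $T\mapsto T+1$ sends $Z_0$ to $F^r(Z_0)$, since the two results agree at all $j\ge0$. Let $L$ be the subfield of its fraction field generated by $K$ and the entries of $Z_0$, and let $\phi$ be the restriction of this automorphism. Evaluation at $T=0$ gives (i). For $0\le t<r$, the value of $Q(Z_t)$ at $T=j$ is $Q(z_{t+rj})$, which gives (ii).
\end{proof}

The prime $q$ plays no further role. We regard $L$ as an abstract extension of $K$, and give $K$ the valuation induced by its embedding in $\Q_p$. Its valuation ring $O$ has uniformizer $p$ and residue field $\F_p$. By \emph{passing to a power} we mean replacing $(\phi,r)$ by $(\phi^s,sr)$ for some $s\geq1$, which preserves Lemma \ref{lem:generic}. Note that $L$ is finite over $\phi(L)$, since both fields are finitely generated over $K$ and have the same transcendence degree.

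\begin{lemma}\label{lem:valuation}
After passing to a power, there is a discrete valuation $\nu$ of $L$ extending that of $K$, with $\nu(p)=1$, such that:
\begin{itemize}
\item[(i)] $\nu\circ\phi=\nu$;
\item[(ii)] $\nu(Z_0(v))\ge0$ for all $v$, and the residue field of $\nu$ is algebraic over the field generated by the residues $x_v$ of the $Z_0(v)$;
\item[(iii)] every nonzero $Q\in\F_p[X_v:v\in V]$ that vanishes at $(x_v)_{v\in V}$ satisfies $Q^{\mathrm{top}}(\one)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $M$ and the leading coefficient of $P$ are invertible over $O$. So homogenizing $F$ gives a finite endomorphism of the projective space $\mathbb P^n_O$, which we still call $F$. Let $\mathcal Y\subset\mathbb P^n_O$ be the closure of the image of the $L$-point $[Z_0:1]$, with its reduced structure. It is an integral projective $O$-scheme with function field $L$. Since $F^r(Z_0)=\phi(Z_0)$, the map $F^r$ restricts to a finite endomorphism of $\mathcal Y$ that induces $\phi$ on $L$.

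By Lemma \ref{lem:generic}(i), $\mathcal Y$ contains the point $[z_0:1]=[p^kz_0:p^k]$. As $p^kz_0\equiv a\one$ modulo $p$, the special fiber $Y$ of $\mathcal Y$ contains the point $[\one:0]$.

Let $\eta$ be the generic point of an irreducible component of $Y$. Since $Y$ is cut out by $p$, the local ring of $\mathcal Y$ at $\eta$ is a Noetherian domain of dimension one. By the Krull--Akizuki theorem \cite[Theorem 11.7 and its corollary]{matsumura}, its integral closure in $L$ is a Dedekind domain with finitely many maximal ideals and finite residue field extensions. Hence the valuations of $L$ centered at $\eta$, normalized by $\nu(p)=1$, form a finite nonempty set. They are discrete, and their residue fields are finite over that of $\eta$. Let $\mathcal S$ be the union of these sets over all components of $Y$.

We claim that $\nu\mapsto\nu\circ\phi$ permutes $\mathcal S$. Let $\nu\in\mathcal S$ have center $\eta$. Extend the valuation $\nu\circ\phi^{-1}$ from $\phi(L)$ to a valuation $\nu'$ of $L$, so that $\nu'\circ\phi=\nu$. By properness, $\nu'$ has a center $\eta'\in Y$, and $F^r(\eta')=\eta$. Let $\eta''$ be the generic point of a component of $Y$ containing $\eta'$. The point $F^r(\eta'')\in Y$ specializes to $\eta$, so it equals $\eta$. The fibers of a finite map are discrete, so $\eta'=\eta''$ and $\nu'\in\mathcal S$. The map $\nu\mapsto\nu'$ is an injection of the finite set $\mathcal S$ into itself, hence a permutation, and its inverse is $\nu\mapsto\nu\circ\phi$. This proves the claim.

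Choose a component of $Y$ containing $[\one:0]$, and a valuation $\nu\in\mathcal S$ centered at its generic point $\eta$. After passing to a power, (i) holds. Then $\delta_t=\min_v\nu(Z_t(v))$ is periodic in $t$. If $\delta_t<0$, then $\delta_{t+1}=k\delta_t$, again because $M$ and the leading coefficient of $P$ are invertible over $O$. Periodicity therefore forces $\delta_0\ge0$. So $\eta$ lies in the affine chart and has coordinates $(x_v)_{v\in V}$, which gives (ii). Finally, if $Q$ vanishes at $\eta$, then its homogenization vanishes on the closure of $\eta$, and in particular at $[\one:0]$. This is (iii).
\end{proof}

Partition $V$ into classes $C_1,\dots,C_l$ according to the value of $x_v$, and write $x_i$ for the common value on $C_i$. Since $p\mid b$, the residue of $Z_t(v)$ for $v\in C_i$ is $f^t(x_i)$.

\begin{lemma}\label{lem:lift}
The elements $x_1,\dots,x_l$ are algebraically independent over $\F_p$, and no two vertices of the same class are distinguishable.
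\end{lemma}

\begin{proof}
Pass to a power so that $r$ is even. Extend $\nu$ to an algebraic closure $\bar L$ of $L$, and extend $\phi$ to an automorphism of $\bar L$. All extensions of $\nu|_L$ to $\bar L$ are conjugate over $L$. So, after composing $\phi$ with an automorphism of $\bar L$ over $L$, we still have $\nu\circ\phi=\nu$. The residue field $E$ of $\bar L$ is an algebraic closure of $\F_p(x_1,\dots,x_l)$, and $\phi$ induces an automorphism of $E$ with $\phi(x_i)=f^r(x_i)$. Let $\Omega$ be the algebraic closure of $\F_p$ in $E$.

\medskip
\emph{Step 1: independence.} Suppose the $x_i$ are dependent, and take a minimal dependent subfamily. Its ideal of relations over $\Omega$ is a prime of height one, so it is generated by an irreducible polynomial $Q$. The coefficients of $Q$ lie in a finite field, so after passing to a power they are fixed by $\phi$. Then $Q(f^r(X))$ is also a relation, and $Q$ divides it. The product of the Galois conjugates of $Q$ is a nonzero relation over $\F_p$, so Lemma \ref{lem:valuation}(iii) gives $Q^{\mathrm{top}}(\one)=0$. By Lemma \ref{lem:hypersurface}, two of the $x_i$ are equal, a contradiction.

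\medskip
\emph{Step 2: each $Z_t$ is constant on classes.} Let $\mu\in(0,\infty]$ be the minimum of $\nu(Z_t(u)-Z_t(v))$ over all $t$ and all $u,v$ in a common class. The minimum exists because these values are periodic in $t$. Choose a vertex $u_i$ in each class $C_i$. For $u,v$ in a common class, put $n_i=|N(u)\cap C_i|-|N(v)\cap C_i|$. Replacing each neighbor in \eqref{eq:F} by the representative of its class, we obtain
\begin{equation}\label{eq:diff}
\begin{split}
Z_{t+1}(u)-Z_{t+1}(v)={}&a\big(P(Z_t(u))-P(Z_t(v))\big)\\
&+\sum_{i=1}^l b\,n_i\,P(Z_t(u_i))+\varepsilon_t,
\end{split}
\end{equation}
where $\nu(\varepsilon_t)\ge\nu(b)+\mu=1+\mu$.

All terms of \eqref{eq:diff} other than the sum have valuation at least $\mu$, so the sum does too. By Step 1, the residues $\bar P(f^t(x_i))$ of the $P(Z_t(u_i))$ are linearly independent over $\F_p$. Hence the valuation of the sum is $\min_i\nu(bn_i)$, and
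\begin{equation}\label{eq:counts}
\nu(b\,n_i)\ge\mu\qquad\text{for all }i.
\end{equation}

Suppose $\mu<\infty$. Take $u,v$ that attain $\mu$ at some time, and number the classes so that $u,v\in C_1$. Since $\mu$ is rational, we may choose an algebraic number $\pi=p^\mu$ in $\bar L$, taking the ordinary power when $\mu$ is an integer. After passing to a power, $\phi(\pi)=\pi$. Let $h_t\in E$ be the residue of $(Z_t(u)-Z_t(v))/\pi$, so that $h_{t+r}=\phi(h_t)$. Let $\lambda_i$ be the residue of $bn_i/\pi$, which exists by \eqref{eq:counts}. It lies in $\F_p$: this is clear if $\mu$ is an integer, and otherwise $\lambda_i=0$.

Dividing \eqref{eq:diff} by $\pi$ and taking residues gives exactly the recurrence \eqref{eq:linear}. By Lemma \ref{lem:rigid}, all $h_t$ vanish, contrary to the choice of $u$ and $v$. Hence $\mu=\infty$.

\medskip
\emph{Step 3: color refinement is constant on classes.} Since $\mu=\infty$ and $b\neq0$, inequality \eqref{eq:counts} says that all $n_i$ are zero. Thus two vertices of the same class have the same number of neighbors in every class.

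It follows that $M$ preserves the space of vectors that are constant on classes. So does $M^{-1}$, as $M$ is invertible. By Step 2 and Lemma \ref{lem:generic}(i), this space contains $z_0$, so it contains $\xi^0=p^kM^{-1}(z_0-c\one)$. Distinct colors have distinct initial values, so $\CR^0$ is constant on classes. By induction, the equality of neighbor counts gives the same for every $\CR^t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the GNN \eqref{eq:neuron}. Let $v_1,\dots,v_m$ be pairwise distinguishable, and let $Q\neq0$. All embeddings lie in $K$. By expanding the coefficients of $Q$ in a basis of their span over $K$, we may therefore assume that $Q$ has coefficients in $K$. Put
\[
\widetilde Q=Q\big(p^kP(X_{v_1}),\dots,p^kP(X_{v_m})\big).
\]
This polynomial is nonzero. After scaling $Q$, it has coefficients in $O$ and nonzero reduction modulo $p$.

By Lemma \ref{lem:lift}, the vertices $v_i$ lie in distinct classes. So, for every $t$, the residues $f^t(x_{v_1}),\dots,f^t(x_{v_m})$ are algebraically independent over $\F_p$. Hence $\widetilde Q(Z_t)$ has nonzero residue, and in particular $\widetilde Q(Z_t)\ne0$. By \eqref{eq:F} and Lemma \ref{lem:generic}(ii),
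\[
Q\big(\xi^{t+1}(v_1),\dots,\xi^{t+1}(v_m)\big)=\widetilde Q(z_t)\ne0
\]
for all but finitely many $t$.
\end{proof}

\end{document}
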